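# Benign Overfitting and Feature Learning in Shallow Neural Networks with Asymmetrical Node Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of wide shallow networks with asymmetrical node scaling, trained by gradient flow until they interpolate noisy regression labels. For high-dimensional spherical inputs and arbitrary sub-Gaussian labels, we prove that the (clipped) test error at every time is given asymptotically by an explicit formula in the training residuals. The final test error is at most the *training* error at any early time, so the network keeps what it has learnt while it memorises the noise. For noisy ReLU teachers with one unit or several orthogonal units, the interpolating network comes arbitrarily close to the Bayes risk with a number of samples linear in the dimension. Kernel methods need super-polynomially many.

## 1 Introduction

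Large neural networks learn features, and they often predict well after fitting noisy labels exactly. Theory has mostly treated these two facts separately. Under Neural Tangent Kernel (NTK) scaling (Jacot et al., 2018), interpolation is harmless in high dimension (Montanari and Zhong, 2022), but the network is a kernel method. Proofs that networks beat kernels in regression typically stop early, regularise or use fresh samples, so the noise is never fitted (Abbe et al., 2022; Damian et al., 2022). For mean-field scaling, Montanari and Urbani (2025) predict a conflict: the network first learns the relevant features, then unlearns them as it fits the noise.

Caron et al. (2025) proposed a parameterisation that spreads a fraction $\gamma$ of the total node scaling evenly and assigns the rest according to a summable sequence. They proved global convergence for $\gamma>0$, and showed that the features move for $\gamma<1$. They left generalisation open, since the evolving kernel rules out the usual arguments. We resolve this question for isotropic high-dimensional inputs.

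**Main contributions.** Let $n$ be the sample size and $d$ the input dimension. We consider plain gradient flow, without regularisation or early stopping.

1. For every $\gamma>0$, every summable sequence and every sub-Gaussian label distribution, we obtain an asymptotically exact formula for the test error at all times, including $t=\infty$. It implies that the interpolating network is no worse than the network stopped at any fixed time. This holds when $d^\ell\ll n\ll d^{\ell+1}$, up to logarithms, for an integer $\ell\ge1$.
2. The trained network can be replaced by its largest nodes and a polynomial of degree $\ell$, with an explicit error bound.
3. For noisy ReLU teachers and suitable scalings that do not depend on $d$, the interpolating network has arbitrarily small excess risk with $n=O(d)$ samples. With $\gamma=1$, the same network learns only an affine function.

To our knowledge, this is the first proof that a network trained by gradient flow can interpolate noisy regression labels and approach the Bayes risk at a sample size where all kernel methods fail.

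**Organisation of the paper.** Section 2 reviews earlier work and Section 3 gives the setup. Section 4 describes the mean NTK. Sections 5 and 6 state the main theorems and sketch their proofs, and Section 7 lists limitations. Complete proofs are in the Supplementary Material.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm under the data distribution, and $\|\cdot\|_{\rm op}$ for the operator norm. For $\alpha\in\mathbb R^n$, let $\|\alpha\|_n^2=n^{-1}\sum_i\alpha_i^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Inside these, a function stands for its values on the sample. We put $[z]_B=\max(-B,\min(z,B))$, $\sigma_u(x)=\sigma(u^\top x)$ and $\psi=n/d$. "With high probability" means with probability tending to one as $d\to\infty$. Constants $C$ may change from line to line and never depend on $d$, $n$ or the width.

## 2 Related work

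**Asymmetrical scaling.** Wolinski et al. (2020) introduced unequal node scalings for pruning. We use the model of Caron et al. (2025) and their splitting of the tangent kernel into a nearly constant part and an evolving part. Their pruning bound concerns linear activations, and their evidence on generalisation is experimental.

**Benign overfitting.** For linear and kernel models, the interpolant is known to split into a simple component that predicts and a spiky component that memorises (Bartlett et al., 2021; Ghorbani et al., 2021; Montanari and Zhong, 2022). Haas et al. (2023) create the spikes through the activation function, and Hu et al. (2020) add one trainable variable per sample. Both analyses are in the kernel regime, as is the comparison with early stopping by Boncoraglio and Zdeborová (2026). Outside that regime, the main results concern classification of nearly orthogonal inputs with $d\gg n$ (Cao et al., 2022; Frei et al., 2022). We borrow the simple-plus-spiky idea. Here the simple component is a nonlinear network, which must be controlled for all time.

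**Risk estimates from training residuals.** Bellec and Tan (2024) and Han and Imaizumi (2025) estimate the test error along the iterations of gradient methods, for linear models and finite-width networks respectively. Our formula holds uniformly in time, up to interpolation.

**Teacher networks.** Population dynamics for one or two ReLU units are studied by Xu and Du (2023) and Li et al. (2026). Orthogonal teachers can have spurious local minima (Safran and Shamir, 2018). The unit-by-unit learning in Section 6 resembles greedy low-rank learning from small initialisation (Li et al., 2021).

## 3 Problem setup

### 3.1 Statistical model

Fix $\gamma\in(0,1]$ and $\tilde\lambda_1\ge\tilde\lambda_2\ge\dots\ge0$ with sum one. The network of width $m$, with weights $U=(u_1,\dots,u_m)$, is
$$
f(x;U)=\sum_{j=1}^m\sqrt{\lambda_j}\,a_j\big(\sigma(u_j^\top x)-\sigma(u_{0j}^\top x)\big),
$$
where
$$
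\lambda_j=\frac\gamma m+\mu_j,\qquad \mu_j=\frac{(1-\gamma)\tilde\lambda_j}{\sum_{k\le m}\tilde\lambda_k}.
$$
This is the model of Caron et al. (2025) with their zeroed initialisation. Their factor $d^{-1/2}$ is absorbed in $u_j$. Define
$$
\Lambda_J=(1-\gamma)\sum_{j>J}\tilde\lambda_j .
$$
Then $\sum_{J<j\le m}\mu_j\le\Lambda_J$, and $\Lambda_J\to0$ as $J\to\infty$.

### 3.2 Training

Let $f_t=f(\cdot\,;U_t)$ and $r_{ti}=y_i-f_t(x_i)$. The signs $a_j$ stay fixed, and the weights follow the gradient flow of $\frac12\|r_t\|_n^2$:
$$
\dot u_{tj}=\sqrt{\lambda_j}\,a_j\,\frac1n\sum_{i=1}^n r_{ti}\,\sigma'(u_{tj}^\top x_i)\,x_i. \tag{1}
$$
For the ReLU, $\sigma'(0)$ may be any number in $[0,1]$, depending on $i,j,t$. Our results hold for every absolutely continuous solution. The chain rule holds for almost every $t$, because an absolutely continuous function has zero derivative almost everywhere on its zero set.

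We measure the test error after clipping at a level $B\ge1$, which may grow with $d$:
$$
\mathcal R_B(f)=\mathbb E\big(y-[f(x)]_B\big)^2 .
$$
Clipping plays no role in training.

### 3.3 Main assumptions

The following assumptions hold throughout.

**Assumption 3.1 (Dataset).** The pairs $(x_i,y_i)$ are iid, $x$ is uniform on the sphere of radius $\sqrt d$, and $\mathbb E\exp(y^2/C_y^2)\le2$ for a constant $C_y$.

**Assumption 3.2 (Activation function).** Either $\sigma$ is the ReLU, or $\sigma$ is not affine, $|\sigma'|\le1$ and $\sigma'$ is Lipschitz.

**Assumption 3.3 (Initialisation).** The $u_{0j}\sim\mathcal N(0,I_d/d)$ and the uniform signs $a_j$ are independent of each other and of the data.

**Assumption 3.4 (Sample size and width).** For a fixed integer $\ell\ge1$, as $d\to\infty$,
$$
\psi\to\infty,\qquad \frac{d^\ell\log\psi}{n}\to0,\qquad \zeta^2:=\frac{n(\log d)^{\ell+3}}{d^{\ell+1}}\to0,\qquad m\ge n^{10}.
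$$
For $\ell=1$, the ratio $n/d$ may grow arbitrarily slowly.

## 4 The mean Neural Tangent Kernel in high dimension

Let $z=x^\top x'/d$, and let $\hat\sigma_k$ be the normalised Hermite coefficients of $\sigma'$. The mean NTK is
$$
\Theta^*(x,x')=z\,\mathbb E\big[\sigma'(u_{01}^\top x)\sigma'(u_{01}^\top x')\big]=\sum_{k\ge0}\hat\sigma_k^2z^{k+1}.
$$
Split its expansion in spherical harmonics as $\Theta^*=\Theta^{\le}+\Theta^{>}$, according to whether the degree is at most $\ell$. Both parts are positive semi-definite. Define
$$
\chi=\sum_{k\ge\ell}\hat\sigma_k^2>0,\qquad \nu=\frac{\gamma\chi}{\psi}.
$$
For the ReLU and $\ell=1$, we have $\nu=\gamma d/(4n)$.

The next proposition says that $\Theta^>$ produces spikes at the training inputs. Results of this type are due to El Karoui (2010) and Ghorbani et al. (2021), and a short proof is included.

**Proposition 4.1.** With high probability, for all $\alpha\in\mathbb R^n$, the function $S=\sum_i\alpha_i\Theta^>(\cdot,x_i)$ satisfies
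$$
\|S-\chi\alpha\|_n\le\zeta\|\alpha\|_n\qquad\text{and}\qquad\|S\|\le\zeta\|\alpha\|_n .
$$

## 5 Generalisation analysis for gradient flow

Define the corrected residual
$$
\bar r_t=r_t+\nu\int_0^tr_{t'}\,dt'
$$
and the error term
$$
\Delta=\min_{J\ge1}\left\{B\sqrt{\Lambda_J}+B^2\sqrt{\frac{(d^\ell+Jd)\log\psi}{n}}\right\}+B\zeta+e^{-B^2/(2C_y^2)} .
$$
Taking $J=\lceil\sqrt\psi\,\rceil$ shows that $\Delta=e^{-B^2/(2C_y^2)}+o(1)$ for fixed $B$. Hence $\Delta\to0$ if $B\to\infty$ slowly enough. Let $f_t^{J}$ be the network restricted to its first $J$ nodes.

**Theorem 5.1 (Generalisation, gradient flow).** There is a constant $C$, depending only on $\gamma,\sigma,\ell,C_y$, such that the following hold with high probability.

(a) The weights converge and $\|r_t\|_n\le e^{-\nu t/2}\|y\|_n$. In particular, $f_\infty$ interpolates the data.

(b) For all $t\in[0,\infty]$,
$$
\Big|\mathcal R_B(f_t)-\big\|y-[y-\bar r_t]_B\big\|_n^2\Big|\le C\Delta .
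$$

(c) For all $0\le t_0\le t\le\infty$,
$$
\mathcal R_B(f_t)\le\Big(\|r_{t_0}\|_n+\nu\int_0^{t_0}\|r_{t'}\|_n\,dt'\Big)^2+C\Delta .
$$
In particular,
$$
\mathcal R_B(f_\infty)\le\|r_{t_0}\|_n^2+C\Big(\Delta+\frac{t_0\,d}{n}\Big). \tag{2}
$$

(d) For all $t\in[0,\infty]$, there is a polynomial $P_t$ of degree at most $\ell$ such that, for all $0\le J\le m$,
$$
\|f_t-P_t-f_t^{J}\|\le C\Big(\sqrt{\psi(\Lambda_J+J/m)}+\zeta\Big).
$$

Up to clipping, (b) says that the final test error is $\|\nu\int_0^\infty r_t\,dt\|_n^2$. By (2), any training error reached in time $o(n/d)$ bounds the final test error, with leading constant one. Neither statement assumes anything about the target function or about how far the large nodes move.

For Zipf scalings $\tilde\lambda_j\propto j^{-1/\alpha}$, with $0<\alpha<1$ and $\ell=1$, take $J=\lceil\psi^\alpha\rceil$ and $B$ a large multiple of $\sqrt{\log\psi}$. Then $\Delta$ is at most $\psi^{-(1-\alpha)/2}+\zeta$, up to a constant and powers of $\log\psi$.

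**Corollary 5.2 (Comparison with early stopping).** Fix $T,\delta>0$. For every sufficiently large fixed $B$, with high probability,
$$
\mathcal R_B(f_\infty)\le\min_{t\le T}\mathcal R_B(f_t)+\delta .
$$

**Sketch of the proof.** We write $f_t=F_t+P_t+S_t$. The nonlinear network $F_t$ comes from the asymmetrical scalings $\mu_j$. The polynomial $P_t$ and the spikes $S_t$ come from the symmetrical scalings $\gamma/m$.

The spikes are negligible at test points and close to $\nu\int_0^tr$ on the sample. So $\bar r_t$ is approximately the training residual of $F_t+P_t$. The spikes also force $\|r_t\|_n$ to decay at rate $\nu$. This makes the bracket in (c) essentially non-increasing, and it limits the total movement of the weights to $O(\sqrt\psi)$.

On a ball of radius $R$, the nodes of $F_t$ beyond the $J$th have Rademacher complexity $O(R\sqrt{\Lambda_J/\psi})$. At $R\asymp\sqrt\psi$ this is $O(\sqrt{\Lambda_J})$, which is small *because the scalings are summable*. The first $J$ nodes and $P_t$ have $o(n)$ parameters. Hence $F_t+P_t$ cannot overfit at any time.

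## 6 Feature learning analysis

We now give targets for which the right-hand side of (2) approaches the Bayes risk.

**Theorem 6.1 (Benign overfitting beyond kernels).** Let $\sigma$ be the ReLU and $\ell=1$. Suppose that
$$
\mathbb E[y\mid x]=f^*(x)=\sum_{l=1}^kc_l\,\sigma(v_l^\top x),
$$
with orthonormal $v_l$ and fixed, distinct, non-zero $c_l$. Let $\delta\in(0,1)$, and consider either of the following scalings.

(i) *One unit, any positive sequence.* Here $k=1$, all $\tilde\lambda_j$ are positive, and $\gamma_0<\gamma<1$. The threshold $\gamma_0<1$ depends only on $c_1$, $\delta$ and $(\tilde\lambda_j)$.

(ii) *Several units, separated scalings.* Here $(1-\gamma)\tilde\lambda_j=s_j^2$ for $j\le K$, and $\tilde\lambda_j=0$ for $j>K$, where $K\ge K_0(k,\delta)$. Each $s_j>0$ is below a positive threshold that depends only on $(c_l)$, $\delta$, $K$ and $s_1,\dots,s_{j-1}$.

Then, for every sufficiently large fixed $B$, with probability at least $1-\delta-o(1)$,
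$$
f_\infty(x_i)=y_i\ \text{ for all } i\qquad\text{and}\qquad\big\|[f_\infty]_B-f^*\big\|\le\delta .
$$

Since $n/d$ may diverge arbitrarily slowly, a diagonal argument shows that $n=\lceil\psi_0d\rceil$ samples suffice for some constant $\psi_0$, with probability at least $1-2\delta$ for large $d$. Case (i) covers the Zipf scalings and the type of target in the single-ReLU experiment of Caron et al. (2025).

**Remark 6.2.** If $\gamma=1$, Theorem 5.1(d) with $J=0$ shows that $f_\infty$ is within $o(1)$ of an affine function. Other kernels fail by a known dimension argument (see Kamath et al., 2020). Let $(v_l)$ be uniformly random, and let $V$ be an $n$-dimensional function space independent of $(v_l)$. Let $\Pi_{>q}$ project onto spherical harmonics of degree above $q$, and let $N_{q+1}\asymp d^{q+1}$ be the dimension of those of degree $q+1$. Schur orthogonality, applied to an orthonormal basis of $\Pi_{>q}V$, gives
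$$
\mathbb E\inf_{f\in V}\|f-f^*\|^2\ge(1-n/N_{q+1})\,\|\Pi_{>q}f^*\|^2 .
$$
For each $q$, the last norm stays bounded away from zero. So no kernel method is consistent with polynomially many samples.

**Sketch of the proof.** By (2), it suffices to reach the noise level at a time independent of $d$. On such time scales, the network behaves like its large nodes plus a trainable affine function, trained on the population loss. The affine function is learnt first, and meanwhile each large node receives a small push along the teacher directions. The large nodes then see only the non-affine part of the target, in which orthogonal units are uncorrelated. A node amplifies its push towards the largest remaining unit of its own sign, and grows until it fits that unit. With separated scalings, this happens one node at a time.

## 7 Discussion, limitations and further work

The two parts of the scaling have different roles. The summable part learns features. The symmetrical part absorbs the noise, and does so quickly enough that the summable part has no time to overfit.

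Our results use isotropic inputs, gradient flow, fixed output weights and clipped predictions. They exclude the windows $n\approx d^\ell$, where kernel interpolation can itself have error peaks. We have not optimised the width requirement. The constants in Theorem 6.1 are not explicit, and in case (ii) they may grow very quickly with $k$. We prove no lower bound for mean-field scaling. A natural next step is to identify the full class of targets fitted in time $o(n/d)$, since (2) turns any such optimisation result into a guarantee for the interpolating network.

# Supplementary Material

Section A collects concentration bounds. Sections B and C prove the results of Sections 4 and 5. Section D studies a reduced dynamics, which Section E uses to prove Theorem 6.1.

## A Useful bounds

We have $\|\sigma_u-\sigma_w\|\le|u-w|$. By the law of large numbers and Vershynin (2018, Theorem 4.6.1), with high probability,
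$$
\|y\|_n\le C\qquad\text{and}\qquad\|w^\top x\|_n\le2|w|\ \text{ for all }w\in\mathbb R^d. \tag{S.1}
$$

**Lemma A.1.** Fix $N$, $M$ and a Lipschitz function $\varphi$. Over all $g=\varphi(y,p,W^\top x)$ with $p\in[-M,M]$, $W\in\mathbb R^{d\times N}$ and $|W|\le M$, we have $\sup\big|\|g\|_n^2-\|g\|^2\big|\to0$ in probability. The same holds for inner products of two such functions.

*Proof.* The functions $g$ are uniformly sub-Gaussian. By Bernstein's inequality, a deviation of size $\eta\le1$ for a given $g$ has probability at most $2e^{-n\eta^2/C}$. An $\eta$-net of the parameters has at most $(C/\eta)^{Nd+1}$ points, and $n/d\to\infty$. On (S.1), both norms are Lipschitz in $(p,W)$, so the bound extends from the net. Inner products follow by polarisation. ∎

Let $\operatorname{Rad}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\langle\varepsilon,g\rangle_n$, where the $\varepsilon_i$ are independent uniform signs.

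**Lemma A.2.** Fix vectors $\bar u_j$ and $\kappa\in\mathbb R^m$. The class of functions $\sum_j\kappa_j(\sigma_{\bar u_j+w_j}-\sigma_{\bar u_j})$ with $\sum_j|w_j|^2\le R^2$ has Rademacher complexity at most $CR|\kappa|/\sqrt\psi$.

*Proof.* Let $Z_j(\varrho)=\sup_{|w|\le\varrho}|\langle\varepsilon,\sigma_{\bar u_j+w}-\sigma_{\bar u_j}\rangle_n|$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), applied with the convex function $z^4$, gives
$$
\mathbb EZ_j(\varrho)^4\le16\varrho^4\,\mathbb E\Big|\frac1n\sum_i\varepsilon_ix_i\Big|^4\le\frac{48\varrho^4}{\psi^2}.
$$
For any $\theta>0$, the supremum over the class is at most
$$
\theta R^2+\sum_j\sup_{\varrho\ge0}\big(|\kappa_j|Z_j(\varrho)-\theta\varrho^2\big).
$$
For $\kappa_j\ne0$, put $\varrho_k=2^k|\kappa_j|/(\theta\sqrt\psi)$. Since $(z-a)_+\le z^4/a^3$ for $z,a>0$, the $j$th supremum is at most
$$
|\kappa_j|Z_j(\varrho_0)+\sum_{k\ge1}\frac{\kappa_j^4Z_j(\varrho_k)^4}{(\theta\varrho_{k-1}^2)^3}.
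$$
Its expectation is at most $C\kappa_j^2(\theta\psi)^{-1}\sum_{k\ge0}4^{-k}$. Sum over $j$ and optimise $\theta$. ∎

From now on, $\kappa_j=\mu_j/\sqrt{\lambda_j}$, so that $\kappa_j^2\le\mu_j$.

**Lemma A.3.** Fix $C_0$ and let $R=C_0\sqrt\psi$. Let $\mathcal G$ consist of the functions
$$
G=P+\sum_j\kappa_ja_j(\sigma_{u_j}-\sigma_{u_{0j}}),
$$
where $|U-U_0|\le R$ and $P$ is a polynomial of degree at most $\ell$ with $\|P\|\le R$. With high probability,
$$
\sup_{G\in\mathcal G}\Big|\,\|[y]_B-[G]_B\|_n^2-\|[y]_B-[G]_B\|^2\Big|\le C\Delta .
$$

*Proof.* Condition on the initialisation, and take the $J$ that attains the minimum in $\Delta$. The polynomials form a space of dimension $D\le Cd^\ell$. Cover the range of $(P,u_1,\dots,u_J)$ by $(CR)^{D+Jd}$ balls of radius one. This divides $\mathcal G$ into as many cells.

In one cell, $G$ is a fixed function plus three terms:

- a polynomial of norm at most one;
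- a function as in Lemma A.2, using the nodes $j\le J$ and radius one;
- a function as in Lemma A.2, using the nodes $j>J$ and radius $R$.

The cell therefore has Rademacher complexity at most $\sqrt{D/n}+C/\sqrt\psi+C\sqrt{\Lambda_J}$.

The loss is $4B$-Lipschitz in $G(x)$ and lies in $[0,4B^2]$. By symmetrisation and contraction, each one-sided deviation over the cell has expectation at most $8B$ times this complexity. By McDiarmid's inequality, it exceeds its expectation by $\eta$ with probability at most $e^{-n\eta^2/(8B^4)}$. Take $\eta=CB^2\sqrt{(D+Jd)\log\psi/n}$ and a union bound over the cells. ∎

## B Proof of Proposition 4.1

The trace of $\Theta^*$ is at most one, and every space of harmonics of degree above $\ell$ has dimension at least $d^{\ell+1}/C$. So the integral operator of $\Theta^>$ has norm at most $Cd^{-\ell-1}$. If $H$ is the Gram matrix of $\Theta^>$ on the sample, it follows that
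$$
\Big(\mathbb E_x\big[\Theta^>(x,x_i)\Theta^>(x,x_{i'})\big]\Big)_{i,i'}\preceq Cd^{-\ell-1}H. \tag{S.2}
$$

Let $g(z)=\sum_{k\ge\ell}\hat\sigma_k^2z^{k+1}$, so $|g(z)|\le|z|^{\ell+1}$. Then $\Theta^>=g-\Pi g$, where $\Pi$ is the $L^2$ projection onto polynomials of degree at most $\ell$ in $z$. We have $\|\Pi g\|\le\|g\|\le Cd^{-(\ell+1)/2}$. The moments of $\sqrt d\,z$ converge to Gaussian moments, so the coefficients of $\Pi g$, as a polynomial in $\sqrt d\,z$, are $O(d^{-(\ell+1)/2})$. Hence
$$
|\Theta^>|\le C(|z|+d^{-1/2})^{\ell+1}\qquad\text{and}\qquad H_{ii}=\chi+O(d^{-1/2}).
$$
As $\sqrt d\,z$ is sub-Gaussian, $\mathbb E\max_{i\ne i'}H_{ii'}^2\le C(\log n/d)^{\ell+1}$.

Let $H^\circ$ be the off-diagonal part of $H$. Averaging over subsets $I$ of the indices gives $\mathbb E\|H^\circ\|_{\rm op}\le4\max_I\mathbb E\|H_{I,I^c}\|_{\rm op}$. For independent positive semi-definite matrices $T_i$ of size at most $n$, Tropp (2016, Theorem 5.1) gives
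$$
\mathbb E\Big\|\sum_iT_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb ET_i\Big\|_{\rm op}+C\log n\ \mathbb E\max_i\|T_i\|_{\rm op}.
$$
Given the inputs indexed by $I^c$, the rows of $H_{I,I^c}$ are independent. Apply the inequality to their outer products and use (S.2):
$$
\big(\mathbb E\|H^\circ\|_{\rm op}\big)^2\le\frac{Cn}{d^{\ell+1}}\big(1+\mathbb E\|H^\circ\|_{\rm op}\big)+\frac{Cn(\log n)^{\ell+2}}{d^{\ell+1}}.
$$
Thus $\mathbb E\|H^\circ\|_{\rm op}=o(\zeta)$. Since $d^{-1/2}=o(\zeta)$, Markov's inequality gives $\|H-\chi I_n\|_{\rm op}\le\zeta$ with high probability. This is the first claim. The second follows from (S.2), which gives $\|S\|^2\le Cnd^{-\ell-1}\|\alpha\|_n^2$. ∎

## C Proofs of Theorem 5.1 and Corollary 5.2

Define
$$
\Theta^{(1)}_U(x,x')=\frac{x^\top x'}{dm}\sum_j\sigma'(u_j^\top x)\sigma'(u_j^\top x'),\qquad E_U=\Theta^{(1)}_U-\Theta^*.
$$
The following lemma extends the stability argument of Caron et al. (2025) to test points.

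**Lemma C.1.** Fix $C_0$. With high probability, for all $U$ with $|U-U_0|\le C_0\sqrt\psi$, all choices of $\sigma'(0)$ and all $\alpha\in\mathbb R^n$, both the empirical norm and the $L^2$ norm of $\sum_i\alpha_iE_U(\cdot,x_i)$ are at most $\|\alpha\|_n/n$.

*Proof.* Let $\omega(x)$ be the supremum of $m^{-1}\sum_j|\sigma'(u_j^\top x)-\sigma'(u_{0j}^\top x)|$ over these $U$ and these choices. Note that $\sum_j((u_j-u_{0j})^\top x)^2\le C_0^2n$.

If $\sigma'$ is Lipschitz, then $\omega\le C\sqrt{n/m}$. For the ReLU, at most $Cn^7$ pre-activations move by $n^{-3}$ or more, so
$$
\omega(x)\le m^{-1}\#\{j:|u_{0j}^\top x|\le n^{-3}\}+Cn^{-3}.
$$
In both cases $|E_U|\le\Omega$, where $\Omega(x,x')=\omega(x)+\omega(x')+|E_{U_0}(x,x')|$. For each pair of inputs, $\mathbb E\,\Omega(x,x')^2\le Cn^{-6}$.

By Markov's inequality, with high probability, $\sum_{i,i'}\Omega(x_i,x_{i'})^2\le n^{-2}$ and $\sum_i\|\Omega(\cdot,x_i)\|^2\le n^{-3}$. The Cauchy–Schwarz inequality completes the proof. ∎

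We work on the events of (S.1), Proposition 4.1 and Lemmas A.3 and C.1.

**Proof of (a).** By (1), $\dot r_t=-\psi^{-1}\widehat\Theta_tr_t$. The matrix $\widehat\Theta_t$ is $\gamma$ times the Gram matrix of $\Theta^{(1)}_{U_t}$, plus a positive semi-definite matrix coming from the $\mu_j$. As long as $|U_t-U_0|\le C_0\sqrt\psi$, we therefore have $\widehat\Theta_t\succeq\gamma(\chi-2\zeta)I_n$, and
$$
|\dot U_t|^2=-\frac12\frac d{dt}\|r_t\|_n^2\ge(1-C\zeta)\,\nu\|r_t\|_n^2 .
$$
Consequently,
$$
\frac d{dt}\|r_t\|_n\le-(1-C\zeta)\,\nu\|r_t\|_n,\qquad|\dot U_t|\le-\sqrt{2/\nu}\ \frac d{dt}\|r_t\|_n. \tag{S.3}
$$
The path has length at most $\sqrt{2/\nu}\,\|y\|_n$, which is below $C_0\sqrt\psi$ if $C_0$ is large. So it never leaves the ball, and (a) follows. In particular, $\int_0^\infty\|r_t\|_n\,dt\le C\psi$.

**Decomposition.** Differentiate $f_t(x)$, split $\lambda_j=\gamma/m+\mu_j$ and integrate. This gives $f_t=F_t+P_t+S_t$, where
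$$
\begin{aligned}
F_t&=\sum_j\kappa_ja_j(\sigma_{u_{tj}}-\sigma_{u_{0j}}),\\
P_t&=\frac\gamma\psi\int_0^t\sum_i\Theta^\le(\cdot,x_i)\,r_{t'i}\,dt',\\
S_t&=\frac\gamma\psi\int_0^t\sum_i(\Theta^>+E_{U_{t'}})(\cdot,x_i)\,r_{t'i}\,dt'.
\end{aligned}
$$
By Proposition 4.1 and Lemma C.1, for all $t\in[0,\infty]$,
$$
\|S_t\|\le C\zeta,\qquad\Big\|S_t-\nu\int_0^tr_{t'}\,dt'\Big\|_n\le C\zeta. \tag{S.4}
$$
Both $\|f_t\|$ and $\|F_t\|$ are at most $|U_t-U_0|$, so $\|P_t\|\le C\sqrt\psi$. Thus $G_t=F_t+P_t$ belongs to the class of Lemma A.3, with a suitable constant there. By (S.4),
$$
\|f_t-G_t\|\le C\zeta,\qquad\|G_t-(y-\bar r_t)\|_n\le C\zeta .
$$

**Proof of (b).** These two bounds and Lemma A.3 give
$$
\Big|\,\|[y]_B-[f_t]_B\|^2-\|[y]_B-[y-\bar r_t]_B\|_n^2\Big|\le C\Delta. \tag{S.5}
$$
For $|z|\le B$, we have $0\le(y-z)^2-([y]_B-z)^2\le4y^2\mathbf 1\{|y|>B\}$. The last variable has mean at most $Ce^{-B^2/(2C_y^2)}$. By Chebyshev's inequality, its sample mean is within $\psi^{-1/2}$ of its mean with high probability. So $[y]_B$ can be replaced by $y$ in either term of (S.5).

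**Proof of (c).** Let $\Phi(t)=\|r_t\|_n+\nu\int_0^t\|r_{t'}\|_n\,dt'$, which is bounded by $C$. Clipping is 1-Lipschitz, so (S.5) gives
$$
\mathcal R_B(f_t)\le\|\bar r_t\|_n^2+C\Delta\le\Phi(t)^2+C\Delta .
$$
By (S.3), $\Phi'(t)\le C\zeta\nu\|r_t\|_n$, so $\Phi(t)\le\Phi(t_0)+C\zeta$ for $t\ge t_0$. Finally, $\Phi(t_0)\le\|r_{t_0}\|_n+C\min(1,t_0/\psi)$, which gives (2).

**Proof of (d).** We have $0\le\sqrt{\lambda_j}-\kappa_j\le m^{-1/2}$ and $\sum_{j>J}\kappa_j^2\le\Lambda_J$. Hence $\|F_t-f_t^J\|\le|U_t-U_0|\sqrt{\Lambda_J+J/m}$. Combine this with (S.4). ∎

**Proof of Corollary 5.2.** For $t\le T$, we have $\|\bar r_t-r_t\|_n=o(1)$. So (b) and (2) give
$$
\mathcal R_B(f_t)\ge\|y-[f_t]_B\|_n^2-C\Delta-o(1),\qquad\mathcal R_B(f_\infty)\le\|y-f_t\|_n^2+C\Delta+o(1).
$$
By (1) and (S.1), $u_{tj}-u_{0j}=\sqrt{\lambda_j}\,w_j$ with $|w_j|\le CT$. Thus $|f_t(x)|\le\sum_j\lambda_j|w_j^\top x|$. Since $\sum_j\lambda_j=1$, convexity gives
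$$
\|f_t-[f_t]_B\|_n\le\sup_{|w|\le CT}\big\|(|w^\top x|-B)_+\big\|_n .
$$
By Lemma A.1, this is arbitrarily small with high probability when $B$ is large. ∎

## D Secondary lemmas on the reduced dynamics

In Sections D and E, $\sigma$ is the ReLU, $\ell=1$, $\gamma\in[1/2,1]$ and $s_j^2=(1-\gamma)\tilde\lambda_j$. Expectations and norms in the reduced system are taken under $x\sim\mathcal N(0,I_d)$.

### D.1 The reduced system

For a function $\rho$, let $\Gamma_\rho(u)=\mathbb E[\rho(x)\mathbf 1\{u^\top x>0\}x]$. This is linear in $\rho$, depends only on the direction of $u$, and satisfies $|\Gamma_\rho(u)|\le\|\rho\|$. Write
$$
\sigma_u=\frac{|u|}{\sqrt{2\pi}}+\frac12u^\top x+\phi_u .
$$
Then $\phi_u$ is orthogonal to affine functions, $\phi_{Au}=|A|\phi_u$, and $\|\phi_u-\phi_w\|\le|u-w|$.

Let $v$ be a unit vector and $z=u^\top v/|u|$. The arc-cosine formula (Cho and Saul, 2009) gives $\langle\phi_u,\phi_v\rangle=|u|h(z)$, where
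$$
h(z)=\frac{z\arcsin z+\sqrt{1-z^2}-1}{2\pi}\ge0 .
$$
Differentiating in $u$,
$$
\Gamma_{\phi_v}(u)=\frac1{2\pi}\Big(\arcsin(z)\,v-\big(1-\sqrt{1-z^2}\big)\frac u{|u|}\Big). \tag{S.6}
$$
In terms of the angle $\vartheta$ between $u$ and $v$, and $\hat u=u/|u|$, the bracket equals $\frac\pi2v-\hat u+(\sin\vartheta-\vartheta)v+\sin\vartheta\,(\hat u-v)$. It is therefore Lipschitz in $(\hat u,v)$, with an absolute constant, and continuously differentiable in $u$ near the direction $v$.

The *reduced system* with $K$ nodes has residual
$$
\rho=f^*-p-\beta^\top x-\sum_{j\le K}s_ja_j(\sigma_{u_j}-\sigma_{u_j(0)})
$$
and equations
$$
\dot p=\frac\gamma{2\pi}\mathbb E[\rho],\qquad\dot\beta=\frac\gamma4\mathbb E[\rho x],\qquad\dot u_j=s_ja_j\Gamma_\rho(u_j). \tag{S.7}
$$
It starts from $p=0$, $\beta=0$ and $u_j=e_j$, where the $e_j$ and $v_l$ together are orthonormal. It is the gradient flow of $\frac12\|\rho\|^2$ for a constant metric, and it evolves in the span of these vectors.

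An *$\eta$-solution* on $[0,T]$ is an absolutely continuous path with the following properties:

- $p(0)=0$, $\beta(0)=0$ and $|u_j(0)-e_j|\le\eta$;
- the first two equations hold up to an error $\eta$, and the third up to $s_j\eta$ whenever $u_j\ne0$;
- $\|\rho_t\|\le\|f^*\|+1$.

**Lemma D.1.** Fix $T,\eta>0$, and $K$ with $\Lambda_K$ small enough in terms of $T$ and $\eta$. Write $P_t=p_t+\beta_t^\top x$ and $\varsigma^2=\mathbb E(y-f^*(x))^2$. With high probability, $(p_t,\beta_t,u_{t1},\dots,u_{tK})$ is an $\eta$-solution on $[0,T]$, and $\|r_t\|_n^2\le\varsigma^2+\|\rho_t\|^2+\eta$ there.

*Proof.* The Gram matrix of the $v_l$ and $u_{01},\dots,u_{0K}$ tends to the identity, which provides the $e_j$. The expectations used below differ by $o(1)$ between spherical and Gaussian inputs. Indeed, they agree on 2-homogeneous functions and differ by a factor $1+o(1)$ on 1-homogeneous ones.

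Here $\Theta^*=z/4+z\arcsin(z)/(2\pi)$, so $\Theta^\le=z/4+(1+o(1))/(2\pi d)$. Therefore
$$
\dot p_t=\frac{\gamma+o(1)}{2\pi}\langle r_t,1\rangle_n,\qquad\dot\beta_t=\frac\gamma{4n}\sum_ir_{ti}x_i .
$$
By (S.1), $p_t$ and $\beta_t$ are bounded on $[0,T]$, and $|u_{tj}-u_{0j}|\le CT\sqrt{\lambda_j}$. The nodes $j>K$ thus contribute at most $CT\Lambda_K$ to $\|F_t\|_n$. For $j\le K$, both $\kappa_j$ and $\sqrt{\lambda_j}$ tend to $s_j$. Also $\|S_t\|_n=o(1)$ by (S.4). Hence
$$
\|r_t-(y-f^*+\rho_t)\|_n\le CT\Lambda_K+o(1).
$$
The function $y-f^*+\rho_t$ has the form required by Lemma A.1, and $y-f^*$ has conditional mean zero. This gives the equations for $p$ and $\beta$, and shows that $\|r_t\|_n^2$ is close to $\varsigma^2+\|\rho_t\|^2$. The bound on $\|\rho_t\|$ follows from $\|r_t\|_n\le\|y\|_n$.

For the third equation, let $u,w$ be unit vectors and put $g=\min(1,(u^\top x)_+/\iota)\,[w^\top x]_M$. For every choice of $\sigma'(0)$,
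$$
|\sigma'(u^\top x)\,w^\top x-g|\le M(2-|u^\top x|/\iota)_++(|w^\top x|-M)_+ .
$$
Lemma A.1 applies both to $g$ and to the right-hand side. The latter has arbitrarily small $L^2$ norm if we take $M$ large and then $\iota$ small. So $\langle r_t,\sigma'(u^\top x)w^\top x\rangle_n$ is uniformly close to $w^\top\Gamma_{\rho_t}(u)$, as required. ∎

### D.2 Stable rest points

Put $b_j=s_ju_j$. Call each of the pairs $(c_l,v_l)$ and $(a_js_j,e_j)$ a *unit*. In the exact system,
$$
\rho=\sum_{\text{units }(c,v)}c\,\sigma_v-p-\beta^\top x-\sum_ja_j\sigma_{b_j}.
$$
Suppose that each node $j$ is assigned a different unit $(c_{(j)},v_{(j)})$ with $a_jc_{(j)}>0$. Let $\mathcal U$ be the set of unassigned units. The assignment is *admissible* if $a_jc\le|c_{(j)}|$ for all $j$ and all $(c,v)\in\mathcal U$. Its *rest point*, and the residual there, are
$$
b_j^*=|c_{(j)}|v_{(j)},\qquad p^*=\frac1{\sqrt{2\pi}}\sum_{\mathcal U}c,\qquad\beta^*=\frac12\sum_{\mathcal U}cv,\qquad\rho^*=\sum_{\mathcal U}c\,\phi_v .
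$$

**Lemma D.2.** The rest point of an admissible assignment is a local minimiser of $\|\rho\|^2$ with positive definite Hessian. Moreover, there are $\eta_0,\eta_0'>0$, depending only on the number of nodes, with the following property. If at some time
$$
|b_j-b_j^*|\le\eta_0|c_{(j)}|\ \text{ for all }j\qquad\text{and}\qquad\|\rho\|^2-\|\rho^*\|^2<\eta_0'\min_jc_{(j)}^2,
$$
then the exact solution stays in this region and converges to the rest point.

*Proof.* Let $\xi_j=b_j-b_j^*$. In the coordinates $(\mathbb E[\rho],\mathbb E[\rho x],\xi)$, we have $\|\rho\|^2=\mathbb E[\rho]^2+|\mathbb E[\rho x]|^2+Q(\xi)$, where
$$
Q(\xi)=\|\rho^*\|^2+\Big\|\sum_ja_j(\phi_{b_j}-\phi_{b_j^*})\Big\|^2-2\sum_j\sum_{\mathcal U}a_jc\,|b_j|\,h\Big(\frac{v^\top\xi_j}{|b_j|}\Big). \tag{S.8}
$$
Extend the directions of the units to an orthonormal basis whose $j$th vector is $v_{(j)}$. Let $X_l$ and $\xi_{jl}$ be the coordinates of $x$ and $\xi_j$. Below, $o(\cdot)$ refers to $\eta_0\to0$.

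The $L^2$ derivative of $b\mapsto\phi_b$ depends only on the direction of $b$, and does so continuously. So the sum inside the norm in (S.8), and its derivative along $\xi$, both equal
$$
\sum_ja_j\Big(\xi_{jj}\phi_{v_{(j)}}+\frac12\sum_{l\ne j}\xi_{jl}\operatorname{sgn}(X_j)X_l\Big)+o(|\xi|).
$$
These functions are mutually orthogonal, except that $\operatorname{sgn}(X_j)X_l$ and $\operatorname{sgn}(X_l)X_j$ have inner product $2/\pi$. Using (S.6) for the last term of (S.8), we obtain
$$
\begin{aligned}
\tfrac12\xi^\top\nabla Q={}&h(1)\sum_j\xi_{jj}^2+\frac14\sum_j\sum_{l\ne j}\xi_{jl}^2+\frac1{2\pi}\sum_{\text{nodes }j\ne l}a_ja_l\xi_{jl}\xi_{lj}\\
&-\frac1{2\pi}\sum_j\sum_{\mathcal U}(1+o(1))\frac{a_jc}{|c_{(j)}|}(v^\top\xi_j)^2+o(|\xi|^2).
\end{aligned}
$$
The third and fourth sums involve disjoint sets of coordinates. Since $h(1)=\frac14-\frac1{2\pi}>0$, admissibility gives $\xi^\top\nabla Q\ge h(1)|\xi|^2$ for small $\eta_0$.

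Hence $Q(\xi)-Q(0)\ge h(1)|\xi|^2/2$, and the region contains no other critical point. If $\eta_0'=h(1)\eta_0^2/2$, the loss is too small for the solution to reach the boundary. LaSalle's principle gives convergence. ∎

Near such a rest point, the flow contracts distances in its metric at a fixed rate. We use two consequences, valid for sufficiently small $M$ and $M_0$.

**(P1)** An exact solution that converges to the rest point, without meeting any set $\{u_j=0\}$, converges exponentially. Perturbing the vector field by at most $M$ on $[0,t]$ moves the solution by at most $CM$ at time $t$, uniformly in $t$. This follows from Grönwall's inequality until the solution is near the rest point, and from contraction afterwards.

**(P2)** Let the unassigned coefficients vary at speed at most $M$ in a compact admissible range, and let the vector field be perturbed by at most $M$. A solution started within $M_0$ of the moving rest point stays within $C(M+M_0e^{-t/C})$ of it.

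By compactness, the constants are uniform in $\gamma\in[1/2,1]$.

### D.3 Alignment of a small node

**Lemma D.3.** Let $\rho_t^0$ be the residual of an exact solution as in (P1), possibly with no nodes. Let $e$ be a unit vector orthogonal to all its units, and let $a=\pm1$. Suppose that $|u(0)-e|\le s^2$ and that, for $t\le s^{-3/2}$ and while $u\ne0$,
$$
\dot u=sa\Big(\Gamma_{\rho_t^0}(u)+O\big(s^2\min(1+t,e^{Cst})\big)\Big). \tag{S.9}
$$
Then the following hold as $s\to0$.

(a) At time $t_0=\log^2(1/s)$, we have $u=(1+O(s))e+\dfrac{sa}\gamma\sum_{\mathcal U}cv+o(s)$.

(b) Suppose that $\max_{\mathcal U}ac$ is positive and is attained by a single unit $(c,v)$. For each fixed $R\ge1$, there is a time $t_1=O(s^{-1}\log(1/s))$, later than $t_0$, at which $u^\top v=R$ and $|u-Rv|\le3$. Moreover, $u\ne0$ on $[0,t_1]$.

*Proof.* (a) The function $\rho_t^0$ does not depend on $e^\top x$, so
$$
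\Gamma_{\rho_t^0}(e)=\tfrac12\mathbb E[\rho_t^0x]+(2\pi)^{-1/2}\,\mathbb E[\rho_t^0]\,e .
$$
Both terms decay exponentially. By (S.7), the first integrates to $2\beta^*/\gamma$. On $[0,t_0]$ we have $|u-e|\le Cst_0$, so replacing $u$ by $e$ in (S.9) costs $O(s^2t_0^2)=o(s)$.

(b) Use the time $\tau=s(t-t_0)$. For $t\ge t_0$, we have $\|\rho_t^0-\rho^*\|=O(s^2)$. Hence $u'=a\Gamma_{\rho^*}(u)+\mathrm{err}$, with $|\mathrm{err}|\le Cs\min(1+\tau,se^{C\tau})$. For every fixed $\varrho>0$, this bound is $o(s)e^{\varrho\tau}$, uniformly in $\tau$.

Number the unassigned units so that the maximiser comes first. Let $z_l$ be the coordinates of $u$ along them, let $w$ be the remaining component of $u$, and let $\alpha_l$ be $a/(2\pi)$ times the $l$th coefficient. While $|u-e|\le\eta_1$, formula (S.6) gives
$$
z_l'=(\alpha_l+O(\eta_1))z_l+O(|\mathrm{err}|),\qquad|w'|\le C\sum_lz_l^2+|\mathrm{err}| .
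$$
By (a), $z_1(0)\asymp s$ and $z_l(0)=O(s)$. Let $\alpha_+=\max(0,\alpha_2,\alpha_3,\dots)<\alpha_1$. Variation of constants gives
$$
z_1\ge C^{-1}se^{(\alpha_1-C\eta_1)\tau},\qquad|z_l|\le Cse^{(\alpha_++C\eta_1)\tau}\quad(l\ge2).
$$
Fix $\eta_1$ small. Then $|\mathrm{err}|=o(z_1)$, $z_1'\asymp z_1$, and $|z_l|\le Ce^{-\tau/C}z_1$ for $l\ge2$. Integrating the bound on $w'$ gives $|w-e|\le Cs+Cz_1^2+o(z_1)$.

It follows that $z_1$ reaches $\eta_1/2$ at a time $\tau\asymp\log(1/s)$, before $u$ leaves the ball. Until then, $z_l=o(1)$ for $l\ge2$, and $|w|\le2$.

The subspace $\{z_l=0\text{ for }l\ge2\}$ is invariant for the unperturbed field, which equals $|c|\Gamma_{\phi_v}$ on it. By (S.6), $|w|$ is non-increasing there, and $z_1$ increases at a rate bounded below. Continuous dependence over a bounded interval of $\tau$ completes the proof. ∎

## E Proof of Theorem 6.1

It suffices to prove the following claim, on an event for the signs of probability at least $1-\delta$.

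> There is $T$, independent of $d$, such that for all small $\eta$, every $\eta$-solution on $[0,T]$ satisfies $\|\rho_t\|\le\delta/2$ at some time. In case (i), this holds uniformly over all large $K$.

Indeed, Lemma D.1 and (2) then give
$$
\|[f_\infty]_B-f^*\|^2=\mathcal R_B(f_\infty)-\varsigma^2\le\delta^2/4+\eta+Ce^{-B^2/(2C_y^2)}+o(1),
$$
and interpolation follows from Theorem 5.1(a).

### E.1 One unit

Write $f^*=c\,\sigma_v$. By symmetry, assume $c>0$. With probability at least $1-\delta$, some node $j_0\le\lceil\log_2(1/\delta)\rceil$ has a positive sign. Let $\bar s=\sqrt{1-\gamma}$, and consider an $\eta$-solution with $\eta\le\bar s^3$. Here $o(1)$ refers to $\bar s\to0$, and no constant depends on $K$.

*Alignment.* Let $\rho_t^0$ be the residual of the exact system with no nodes. It converges exponentially to $c\phi_v$. Put
$$
D(t)=\max_j\sup_{t'\le t}|u_j(t')-u_j(0)|/s_j ,
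$$
so that $D(t)\le Ct$. The total output of the nodes has norm at most $\bar s^2D$. The equations for $(p,\beta)$ are linear and stable, so $\|\rho_t-\rho_t^0\|\le C(\bar s^2D+\bar s^3)$.

Since $\Gamma_{\phi_v}(e_j)=0$, we have $|\Gamma_{\rho_t^0}(u_j)|\le Ce^{-t/C}+C|u_j-e_j|$. Therefore $\dot D\le Ce^{-t/C}+C\bar sD+C\bar s^3$, and $D\le Ce^{C\bar st}$. So node $j_0$ satisfies (S.9). Let $t_1$ be the time given by Lemma D.3(b) with $R=6$.

*Growth.* Use the time $\tau=\bar s^2(t-t_1)\in[0,T_1]$, where $T_1$ is chosen below. Then
$$
b_j'=\tilde\lambda_ja_j\big(\Gamma_\rho(b_j)+o(1)\big),
$$
and each $b_j$ is $o(1)$ at $\tau=0$. The output of the nodes changes at rate $O(\bar s^2)$ in the original time, so the affine part of $\rho$ remains $o(1)$.

Fix $J\ge j_0$ and take $K\ge J$. With $\perp$ denoting the component orthogonal to $v$, define
$$
A=\sum_{j\le J,\,a_j=1}|b_j^\top v|,\qquad M=\sum_{j\le J,\,a_j=1}|b_j^\perp|+\sum_{j\le J,\,a_j=-1}|b_j| .
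$$
The nodes $j>J$ have output of norm at most $C(T_1+1)\sum_{j>J}\tilde\lambda_j$. Hence
$$
\rho=(c-A)\phi_v+O(M+\iota),\qquad\text{where }\ \iota=(T_1+1)\sum_{j>J}\tilde\lambda_j+o(1).
$$

By (S.6), $(b^\perp)^\top\Gamma_{\phi_v}(b)\le0$ and $b^\top\Gamma_{\phi_v}(b)\ge0$. So, while $A\le c$, the main term of $\rho$ cannot increase any summand of $M$. Times at which a summand vanishes can be ignored, since its derivative is zero at almost all of them. As $\sum_j\tilde\lambda_j=1$, we obtain $M'\le C(M+\iota)$, with $C$ independent of $J$. Therefore $M+\iota\le e^{CT_1}(\iota+o(1))$.

Let $\delta_1=\min(\delta,c)/4$. While $A\le c-\delta_1$ and $|b_{j_0}^\perp|\le b_{j_0}^\top v$, formula (S.6) gives
$$
(b_{j_0}^\top v)'\ge\tilde\lambda_{j_0}\big(\delta_1/C_1-C(M+\iota)\big),\qquad|b_{j_0}^\perp|'\le C\tilde\lambda_{j_0}(M+\iota),
$$
with an absolute constant $C_1$. Choose $T_1=2C_1c/(\delta_1\tilde\lambda_{j_0})$. Then take $J$ large and $\bar s$ small, so that $M+\iota$ is much smaller than $\delta_1$.

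Node $j_0$ starts in the cone $|b^\perp|\le b^\top v$ and stays there. Since $A\ge b_{j_0}^\top v$, the quantity $A$ reaches $c-\delta_1$ before $\tau=T_1$. At that moment, $\|\rho\|\le\delta/2$. There are finitely many possible $j_0$, so one threshold $\gamma_0$ serves for all of them. ∎

### E.2 Several units

Choose $K_0$ so that, with probability at least $1-\delta$, each sign occurs at least $k$ times among the first $K_0$ nodes. Fix such a pattern of $K$ signs. There are finitely many, so the thresholds below can be chosen to serve for all of them. We treat $\gamma\in[1/2,1]$ as a free parameter, and all estimates are uniform in it.

Take $\min_l|c_l|>s_1>s_2>\cdots$, so that all units have distinct coefficients. Introduce the nodes in order, each together with its own unit $(a_js_j,e_j)$. Assign to node $j$ the available unit that maximises $a_jc$. This assignment is admissible at every stage.

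We show by induction that, if $s_j$ is small enough given $s_1,\dots,s_{j-1}$, the exact system with $j$ nodes converges to its rest point and no node vanishes. For $j=0$, the system is linear and stable.

For the inductive step, write $s,a,u,e$ for the quantities of node $j$. Let $\rho_t^0$, $\rho^*$ and $\mathcal U$ refer to the system with $j-1$ nodes. Constants may depend on $s_1,\dots,s_{j-1}$, and $o(1)$ refers to $s\to0$.

Let $D(t)=\sup_{t'\le t}|u(t')-e|/s$, so that $D(t)\le Ct$. The output of node $j$ has norm at most $s^2D$, which is $O(\sqrt s)$ for $t\le s^{-3/2}$. By (P1), $\|\rho_t-\rho_t^0\|\le Cs^2D$. Since $\Gamma_{\rho^*}(e)=0$, we get $\dot D\le Ce^{-t/C}+CsD$. Thus $D\le Ce^{Cst}$, and (S.9) holds.

*Case 1: no unit of $\mathcal U$ has sign $a$.* Node $j$ is assigned its own unit $(as,e)$. At time $t_0$, Lemma D.3(a) gives $|b_j-b_j^*|=O(s^2)$. By (P1), the other variables are within $O(s^2t_0)$ of their rest values. By (S.8), the loss exceeds its rest value by $O(s^3)$. The smallest assigned coefficient has size $s$, so Lemma D.2 applies.

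*Case 2: node $j$ is assigned $(c,v)\in\mathcal U$.* Let $t_1$ be given by Lemma D.3(b), with $R$ chosen below. Write $b_j=Av+b^\perp$ and $M=s+\sup_{[t_1,t]}|b^\perp|$. At time $t_1$, we have $A=Rs$ and $M\le4s$.

The output of node $j$ is $aA\sigma_v+O(M)$. For $0\le A\le|c|$, replacing $c$ by $c-aA$ keeps the assignment of the first $j-1$ nodes admissible. Also $|\dot A|\le Cs^2$. By (P2), as long as $M$ is small, the other variables follow the corresponding rest point, and
$$
\rho=\rho^*-aA\phi_v+O\big(M+\sqrt s\,e^{-(t-t_1)/C}\big).
$$
Use the time $\tau=s^2(t-t_1)$. The exponential term is $o(1)$ and has $\tau$-integral $O(s^{5/2})$, so it does not affect the estimates that follow. Up to this term,
$$
b_j'=a\Gamma_{\rho^*}(b_j)-A\Gamma_{\phi_v}(b_j)+O(M).
$$

Let $q=|b^\perp|/A$. Let $c_+<|c|$ be the maximum of zero and the values $ac'$ over the other coefficients $c'$ in $\mathcal U$. For small $q$, formula (S.6) gives
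$$
(b^\perp)^\top a\Gamma_{\rho^*}(b_j)\le\frac{|b^\perp|^2}{2\pi|b_j|}\big(c_+-|c|+O(q)\big)\le0 .
$$
The component of $A\Gamma_{\phi_v}(b_j)$ orthogonal to $v$ is $O(|b^\perp|)$. Therefore
$$
|b^\perp|'\le CM,\qquad A'=h(1)(|c|-A)+O(q+M),
$$
with constants independent of $R$.

Fix a small $\delta_1>0$, and then $q_0$ much smaller than $\delta_1$. While $A\le|c|-\delta_1$ and $q\le q_0$, we have $A'\ge h(1)\delta_1/2$. This phase therefore lasts at most $T_1=2|c|/(h(1)\delta_1)$, and $M\le5se^{CT_1}$ throughout. Since $A\ge Rs$, choosing $R>5e^{CT_1}/q_0$ keeps $q<q_0$.

So $A$ reaches $|c|-\delta_1$. At that moment, $b_j$ and the residual are within $\delta_1+o(1)$ of their values at the new rest point, and the other nodes are within $o(1)$ of theirs. All assigned coefficients are independent of $s$. Hence Lemma D.2 applies if $\delta_1$ is small enough. This completes the induction.

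The teacher units are larger than all other units, and each sign occurs at least $k$ times. So every teacher unit is assigned by stage $K$. The limiting residual involves only units $(a_js_j,e_j)$, and its squared norm is at most $\sum_js_j^2$. Choose the thresholds so that this sum is below $\delta^2/16$, and set $\gamma=1-\sum_js_j^2$.

The exact solution then has $\|\rho_T\|<\delta/3$ at some finite time $T$. It stays away from the sets $\{u_j=0\}$, so the vector field is Lipschitz near its path, with constants independent of $d$. By Grönwall's inequality, every $\eta$-solution with $\eta$ small enough has $\|\rho_T\|\le\delta/2$. ∎
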